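\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\MSE}{MSE}
\newcommand{\biv}{\hat\beta_{IV}}
\newcommand{\bols}{\hat\beta_{OLS}}
\newcommand{\bsr}{\hat\beta_{SR}}
\newcommand{\bv}{\mathbf v}
\newcommand{\bz}{\mathbf z}

\title{A Signed Ridge Estimator Dominates Two-Stage Least Squares\\ for Every Coefficient in the Normal Linear IV Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks whether empirically tuned regularization can lower the mean squared error (MSE) of two-stage least squares (2SLS) for every coefficient and at every parameter value. The model has $k$ endogenous regressors, $m\ge k+2$ instruments, $n\ge m+k$ observations and homoskedastic normal errors. The error covariance is unknown, and so are any bounds on the parameters. For $k\ge2$, no nonnegative ridge penalty centered at a fixed prior or at OLS achieves this, however it is tuned. The answer changes when the penalty may be negative in some directions. For every $k\ge1$ we construct a feasible ridge estimator whose exact MSE matrix is strictly smaller than that of 2SLS at every instrument strength and every degree of endogeneity. Thus 2SLS is inadmissible for each nonzero linear combination of the coefficients. The estimator differs from 2SLS only on an event of very small probability, and we do not claim a practically large gain.
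\end{abstract}

\section{Introduction}

This paper studies whether a ridge penalty can make the linear instrumental variables (IV) estimator more accurate without ever making it less accurate. The question comes from Sengupta and Sowell (2019). They shrink the IV estimate of several coefficients toward a prior and let a test sample choose the penalty $\alpha\ge0$. In their simulations the MSE is far below that of 2SLS when the IV objective is nearly flat in some direction, and above it when the instruments are strong. One would like a tuning rule that has gains and no losses, for each of the coefficients being reported.

We give exact finite sample answers in the homoskedastic normal model with unknown covariance and unrestricted parameters. There are $k$ endogenous regressors, $m\ge k+2$ instruments and $n\ge m+k$ observations. The condition on $m$ is the one under which 2SLS has finite MSE (Kinal, 1980). With fewer instruments, any estimator with finite MSE is an improvement. There are three results.

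First, for $k\ge2$, an estimator that improves on 2SLS for even one coefficient can do no net shrinkage. When the instruments are irrelevant, its difference from 2SLS must be uncorrelated with the whole IV objective function (Lemma 1).

Second, for $k\ge2$, the desired tuning rule therefore does not exist (Theorem 1). Any estimator that shrinks 2SLS toward a fixed prior or toward OLS, and is not 2SLS itself, is worse for some coefficient at some parameter value. This covers ridge, lasso and bridge penalties with any data-dependent tuning, as well as pretest and averaging estimators.

Third, the obstacle is the constraint $\alpha\ge0$ combined with shrinkage toward a point, and not any optimality of 2SLS. We give each canonical direction of the first stage its own penalty and allow these penalties to be negative. The resulting feasible estimator has strictly smaller MSE than 2SLS for all nonzero linear combinations of the coefficients at once, at all parameter values (Theorem 2). This is the main result.

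The third result has no counterpart in normal regression with a fixed design. There a ridge penalty reduces the MSE matrix if it is small relative to the unknown coefficients (Hoerl and Kennard, 1970; Theobald, 1974). No feasible rule does so everywhere, because each least squares coefficient is admissible.

The closest work is Andrews and Mikusheva (2026). They prove that 2SLS is inadmissible with \emph{one} endogenous regressor, at least three instruments and a \emph{known} covariance matrix. They name the absence of a result for feasible estimators as their main limitation. Two ideas used here appear in their paper for $k=1$: to modify 2SLS only when the observed first stage is very weak, and to derive necessary conditions from parameter sequences that approach nonidentification. Under homoskedasticity their estimators shrink toward the probability limit of OLS. Theorem 1 shows that shrinkage toward OLS cannot improve all coefficients once $k\ge2$, so a different construction is needed. They also allow heteroskedasticity and heterogeneous effects, which we do not.

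Other comparisons with 2SLS use different criteria. Andrews and Mikusheva (2022) give a nonconstructive inadmissibility theorem for GMM with bounded, uniformly convex loss and bounded identification strength. Hansen (2017) averages 2SLS with OLS and reduces a weighted \emph{sum} of asymptotic MSEs when $k\ge3$. Mehrabani (2024) studies related estimators by small-disturbance approximations. Spiess (2017) reduces bias when $k=1$. Negative ridge penalties are known to be useful in high-dimensional prediction, for a different reason (Kobak, Lomond and Sanchez, 2020).

Section 2 defines the model and the estimators. Section 3 states the results, and Section 4 discusses the size of the improvement. Section 5 concludes. The proofs of the lemmas and theorems are in the appendix.

\section{Ridge Estimators for the Linear Instrumental Variables Model}

Let $Y$ be $n\times1$, $X$ be $n\times k$ and $Z$ be $n\times m$, with
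\[
Y=X\beta_0+\varepsilon,\qquad X=Z\Gamma_0+u .
\]
Write
\[
Q=Z(Z'Z)^{-1/2},\quad P_Z=QQ',\quad A=Q'X,\quad H=A'A,\quad D=[X\ \ Y].
\]
For a matrix $V$ of full column rank let $V^+=(V'V)^{-1}V'$. The 2SLS and OLS estimators are $\biv=A^+Q'Y$ and $\bols=X^+Y$. The Euclidean norm is $|\cdot|$, the operator norm is $\|\cdot\|$, and $e_1,e_2,\dots$ are the coordinate vectors.

A regularized estimator $\tilde\beta$ with prior $\beta^p$ minimizes
\begin{equation}\label{obj}
(Y-X\beta)'P_Z(Y-X\beta)+\mathrm{pen}(\beta-\beta^p).
\end{equation}
The ridge path corresponds to $\mathrm{pen}(d)=\alpha|d|^2$ with $\alpha\ge0$. More generally, let the penalty depend on the data in any way, provided that $\mathrm{pen}(\lambda d)$ is nondecreasing in $\lambda\ge0$. Moving from $\tilde\beta$ toward $\beta^p$ does not raise the penalty, so it cannot lower the first term of (\ref{obj}). Differentiating that term gives
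\begin{equation}\label{shrink}
(\tilde\beta-\biv)'H(\tilde\beta-\beta^p)\le0 .
\end{equation}
This is the ellipsoid of Chamberlain and Leamer (1976). We say that $\tilde\beta$ \emph{shrinks toward} $\beta^p$ if (\ref{shrink}) holds almost surely. Convex combinations of $\biv$ and $\beta^p$ with data-dependent weights also satisfy (\ref{shrink}).

The signed ridge estimator is tuned with the standardized first stage
\[
U=AR^{-1},\qquad R=(X'X/n)^{1/2}.
\]
The eigenvalues of $U'U/n$ are the squared (uncentered) canonical correlations of $X$ and $Z$. Put
\[
p(U)=\det(I_k-U'U/n)^{(n-m-k-1)/2}.
\]

Suppose first that $k\ge2$. Let $V$ be an $m\times k$ matrix with columns $v_1,\dots,v_k$. For a set $I$ of $k$ rows, let $V_I$ be the corresponding square submatrix. Let $\det(\partial_I)$ be the operator obtained from $\det V_I$ by replacing each $V_{lj}$ with $\partial_{lj}=\partial/\partial V_{lj}$. Define a scalar function $G$ and a $k\times m$ matrix function $K$ by
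\begin{equation}\label{K}
\begin{aligned}
G(V)&=\det(V'V)^{k+1}\prod_{j=1}^k(1-|v_j|^2)_+^{k+1},\\
K_{jl}(V)&=(-1)^k\sum_I\det(\partial_I)\big[G(V)\,\partial_{lj}\det V_I\big].
\end{aligned}
\end{equation}
The function $K$ is continuous, piecewise polynomial and compactly supported. We average it over orientations and scales. Set
\[
\theta=\frac1{2(m+2k+3)},\qquad t=\tfrac12-2\delta^\theta,\qquad B=\diag(t,\delta,\dots,\delta)\,O,
\]
where $O$ is a $k\times k$ orthogonal matrix. With $dO$ the Haar probability measure, define
\begin{equation}\label{Kbar}
\bar K(U)=\int_0^{\delta_0}\!\!\int \delta\,B^{-1}K(UB^{-1})\,dO\,d\delta .
\end{equation}
The constant $\delta_0>0$ will depend only on $k$ and $m$. It is always taken to satisfy $k\delta_0\le\delta_0^\theta\le1/8$.

For $k=1$ we instead take $\bar K(U)=\frac12p(U)U^+\mathbf 1\{|U|\le\frac12\}$. In both cases $\bar K(U)=0$ when $\|U\|>1/2$. The \emph{signed ridge estimator} is
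\begin{equation}\label{SR}
\bsr=\biv-R^{-1}\Phi R\,(\biv-\bols),\qquad \Phi=\frac{\bar K(U)\,U\,(I_k-U'U/n)^{-1}}{p(U)} .
\end{equation}
It involves no unknown parameter and no sample split.

\section{Finite Sample Behavior}

The following assumptions are used throughout.

\begin{assumption}
$Z$ is fixed and has rank $m$, with $m\ge k+2$ and $n\ge m+k$.
\end{assumption}

\begin{assumption}
The rows $(\varepsilon_i,u_i')$ are iid $N(0,\Sigma)$.
\end{assumption}

\begin{assumption}
The parameter space consists of all $\beta_0\in\mathbb R^k$, all $\Gamma_0$ of rank $k$ and all positive definite $\Sigma$.
\end{assumption}

Let $\MSE(\tilde\beta)=E[(\tilde\beta-\beta_0)(\tilde\beta-\beta_0)']$. Estimators may use independent randomization, such as a random assignment to folds. We begin with a necessary condition. Although the comparison with 2SLS is made only at identified parameter values, it restricts behavior at unidentified ones.

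\begin{lemma}
Let Assumptions 1--3 hold, let $k\ge2$ and let $c\ne0$. Suppose that the estimator $c'\biv+h$ of $c'\beta_0$ has MSE no larger than that of $c'\biv$ on the whole parameter space. Then, for all $\beta_0$ and $\Sigma$,
\begin{enumerate}
\item $E[h^2]<\infty$ and $E[h]=0$ whenever $\Gamma_0$ has rank less than $k$, and
\item $E[h\,D'P_ZD]=0$ when $\Gamma_0=0$.
\end{enumerate}
\end{lemma}

A shrinkage estimator always moves away from 2SLS in a direction related to the slope of the IV objective at the prior. The second part of the lemma rules this out.

\begin{theorem}
Let Assumptions 1--3 hold and let $k\ge2$. In each of the following cases there are a coefficient $j$ and a parameter value at which $\MSE(\tilde\beta)_{jj}>\MSE(\biv)_{jj}$.
\begin{enumerate}
\item $\tilde\beta$ is not almost surely equal to $\biv$, and it shrinks toward a prior $\beta^p$ that is a function of $D'D$. For example, $\beta^p$ may be a constant or $\bols$.
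\item $\tilde\beta$ is the ridge estimate with a fixed prior computed on a fixed training sample, and $\hat\alpha\in[0,\infty]$ is any function of the full sample. Here the training and test blocks of $Z$ are both assumed to have rank $m$.
\end{enumerate}
\end{theorem}

The second case contains the estimator of Sengupta and Sowell (2019). The first contains its version refitted on the full sample, as well as versions tuned by cross-validation. The theorem concerns the MSEs of the individual coefficients and does not exclude an improvement in their sum. The proof of the first case uses arbitrarily large coefficients and arbitrarily strong endogeneity, so it does not apply when bounds on these are known.

\begin{theorem}
Let Assumptions 1 and 2 hold, with $k\ge1$. There is $\delta_0>0$, depending only on $k$ and $m$, for which the following statements hold.
\begin{enumerate}
\item For every $\beta_0$, every $\Gamma_0$ of any rank and every positive definite $\Sigma$, the matrix
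\[
\MSE(\biv)-\MSE(\bsr)
\]
is positive definite.
\item Almost surely, $\bsr$ is the unique minimizer of (\ref{obj}) with $\beta^p=\bols$ and
\[
\mathrm{pen}(d)=\sum_{i=1}^k\alpha_i\,(g_i'Rd)^2 .
\]
Here $U'U=\sum_i\sigma_i^2g_ig_i'$ is a spectral decomposition, and the $\alpha_i>-\sigma_i^2$ are functions of $U$.
\end{enumerate}
\end{theorem}

Hence 2SLS is inadmissible under every nonzero positive semidefinite quadratic loss, and one estimator improves on it under all of these losses. For $k\ge2$, Theorem 1 shows that some $\alpha_i$ is negative with positive probability.

The form of (\ref{K}) and (\ref{Kbar}) can be read from Lemma 1. The correction to 2SLS must have mean zero whenever all $k\times k$ minors of $\Gamma_0$ vanish. Means in this model are Laplace transforms, and the Laplace transform turns $\det(\partial_I)$ into a minor. So (\ref{K}) meets the restriction automatically.

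The correction must also work against the error of 2SLS. Integration by parts shows that it does, with a factor $m-k-1$ that is positive exactly when 2SLS has finite MSE. This argument controls a single scale $\delta$ only up to an instrument strength that is a power of $1/\delta$. The choice of $t$ makes finer scales reach slightly farther from the origin. This gives them enough extra weight under strong instruments to cover the possible losses of the coarser scales.

\section{Size of the Improvement}

The signed ridge estimator equals 2SLS unless every squared canonical correlation is at most $1/(4n)$. For $k\ge2$ our proof also takes $\delta_0$ very small. Theorem 2 is therefore a statement about admissibility, and (\ref{SR}) is not offered for applied use.

There is also a limit on what any estimator can gain when the instruments are irrelevant. Let $\Sigma_u$ be the covariance of $u_i$, let $\Lambda=\Sigma_u^{-1}$, and write
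\begin{equation}\label{nu}
\varepsilon=u\rho+\nu,\qquad \nu\sim N(0,\omega^2I_n)\ \text{ independent of }u .
\end{equation}
Take $k\ge2$, $\Gamma_0=0$ and $h$ as in Lemma 1. The variable
\[
g=c'\Lambda X'P_Z\nu=c'\Lambda X'P_Z\big(Y-X(\beta_0+\rho)\big)
\]
is linear in $D'P_ZD$, so it is uncorrelated with $h$. It has variance $m\omega^2c'\Lambda c$, and its covariance with $c'\biv$ is $\omega^2c'\Lambda c$. By the Cauchy--Schwarz inequality, $c'\biv+h$ has variance at least $\omega^2c'\Lambda c/m$. It has the same bias as $c'\biv$, whose variance is $\omega^2c'\Lambda c/(m-k-1)$. An estimator that is never worse than 2SLS can thus remove at most the fraction $(k+1)/m$ of the MSE at $\Gamma_0=0$.

\section{Conclusion}

In the normal IV model with two or more endogenous regressors and a finite 2SLS risk, no way of tuning a nonnegative ridge penalty toward a fixed prior or OLS improves all coefficients at all parameter values. The gains from such a prior must be paid for somewhere. Nevertheless 2SLS is inadmissible for every coefficient, in finite samples and with unknown covariance. A ridge estimator with signed penalties improves its entire MSE matrix.

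Three questions remain open. One is whether a dominating estimator can have a substantial gain when only one direction is imprecisely estimated. Another is whether some tuning of the ordinary ridge path reduces the sum of the MSEs everywhere. The last is whether Theorem 2 extends to heteroskedastic errors.

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Andrews, I. and Mikusheva, A. (2022). GMM is inadmissible under weak identification. arXiv:2204.12462.
\item Andrews, I. and Mikusheva, A. (2026). AI in econometric theory: An example. arXiv:2610.35831.
\item Caracciolo, S., Sokal, A. D. and Sportiello, A. (2013). Algebraic/combinatorial proofs of Cayley-type identities for derivatives of determinants and pfaffians. \emph{Advances in Applied Mathematics}, 50, 474--594.
\item Chamberlain, G. and Leamer, E. E. (1976). Matrix weighted averages and posterior bounds. \emph{Journal of the Royal Statistical Society B}, 38, 73--84.
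\item Hansen, B. E. (2017). A Stein-like 2SLS estimator. \emph{Econometric Reviews}, 36, 840--852.
\item Hoerl, A. E. and Kennard, R. W. (1970). Ridge regression: Biased estimation for nonorthogonal problems. \emph{Technometrics}, 12, 55--67.
\item Kinal, T. W. (1980). The existence of moments of $k$-class estimators. \emph{Econometrica}, 48, 241--249.
\item Kobak, D., Lomond, J. and Sanchez, B. (2020). The optimal ridge penalty for real-world high-dimensional data can be zero or negative due to the implicit ridge regularization. \emph{Journal of Machine Learning Research}, 21.
\item Mehrabani, A. (2024). Stein-like shrinkage estimators for coefficients of a single-equation in simultaneous equation systems. Working paper, University of Kansas.
\item Sengupta, N. and Sowell, F. (2019). The ridge path estimator for linear instrumental variables. arXiv:1908.09237.
\item Spiess, J. (2017). Bias reduction in instrumental variable estimation through first-stage shrinkage. arXiv:1708.06443.
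\item Theobald, C. M. (1974). Generalizations of mean square error applied to ridge regression. \emph{Journal of the Royal Statistical Society B}, 36, 103--106.
\end{list}

\newpage
\appendix
\begin{center}{\LARGE\bf APPENDIX}\end{center}

Write $\Pi=Q'Z\Gamma_0=E[A]$ and $\eta=\Pi\rho$, with $\rho$ as in (\ref{nu}). Then
\begin{equation}\label{err}
\biv-\beta_0=\rho-A^+\eta+A^+Q'\nu .
\end{equation}
The reciprocal of $(H^{-1})_{jj}$ is the squared distance from column $j$ of $A$ to the span of the other columns. Given those columns, it is a fixed multiple of a noncentral $\chi^2$ variable with $m-k+1\ge3$ degrees of freedom. Hence, for each $\Sigma$,
\begin{equation}\label{mom}
\sup_\Pi E\|A^+\|^{5/2}<\infty .
\end{equation}
In particular $\MSE(\biv)$ is finite.

\section{Proof of Lemma 1}

The rows of $D$ are independent normal vectors with a common covariance $\Omega$. The mean of $D$ is $Q\mu$, where $\mu=[\Pi\ \ \Pi\beta_0]$. For each $\beta_0$ the map $\Sigma\mapsto\Omega$ is a bijection of the positive definite matrices. We may therefore fix $\Omega$ and vary $(\Pi,\beta_0)$ freely. Let $E_\mu$ denote expectation when $D$ has mean $Q\mu$, for an arbitrary $m\times(k+1)$ matrix $\mu$.

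By H\"older's inequality, the set of $\mu$ with $E_\mu[h^2+|\biv|^2]<\infty$ is convex. It contains every $[\Pi\ \ \Pi\beta_0]$ with $\Pi$ of rank $k$. These matrices span $\mathbb R^{m\times(k+1)}$ and are closed under multiplication by nonzero scalars, so their convex hull is the whole space. Thus $E_\mu[h]$, $E_\mu[h^2]$ and $E_\mu[hc'\biv]$ are finite and smooth in $\mu$, and may be differentiated under the integral sign.

The comparison of MSEs reads
\begin{equation}\label{comp}
2c'\beta_0\,E_\mu[h]\ \ge\ E_\mu[h^2]+2E_\mu[hc'\biv],\qquad \mu=[\Pi\ \ \Pi\beta_0].
\end{equation}
By continuity it holds for $\Pi$ of any rank.

Suppose $\Pi_0v=0$, where $|v|=1$ and $c'v\ne0$, and let $y\in\mathbb R^m$. Take $\Pi=\Pi_0+yv'/\lambda$ and $\beta_0=\lambda v$, so that $\Pi\beta_0=y$. Divide (\ref{comp}) by $|\lambda|$ and let $\lambda\to+\infty$ and $\lambda\to-\infty$. This gives $E_{[\Pi_0\ y]}[h]=0$. Such $\Pi_0$ are dense among the matrices of rank less than $k$. Hence $E_\mu[h]=0$ whenever the first $k$ columns of $\mu$ are linearly dependent, which proves part 1.

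Because $k\ge2$, this applies to every $\mu$ of rank one. The likelihood ratio of $\mu=\lambda e_lw'\Omega$ to $\mu=0$ is proportional to $\exp(\lambda e_l'Q'Dw)$. So $E_0[h\exp(\lambda e_l'Q'Dw)]=0$ for all $\lambda$, $l$ and $w$. Differentiate twice at $\lambda=0$ and sum over $l$. The result is $E_0[h\,w'D'P_ZDw]=0$ for all $w$, which proves part 2. \qed

\section{Proof of Theorem 1}

Suppose to the contrary that $\MSE(\tilde\beta)_{jj}\le\MSE(\biv)_{jj}$ for all $j$ and all parameter values.

\emph{Case 1.} Let $h=\tilde\beta-\biv$ and $\psi=H(\biv-\beta^p)=X'P_ZY-H\beta^p$. Condition (\ref{shrink}) says that $h'Hh\le-h'\psi$.

In the submodel $\Gamma_0=0$, the Wishart matrix $D'D$ is a complete sufficient statistic for $\Omega$. Lemma 1 applies to each $h_j$ and each $\Omega$, so
\[
E_0[h_j\,D'P_ZD\mid D'D]=0 .
\]
The vector $\psi$ is linear in $D'P_ZD$, with coefficients that are functions of $D'D$. For every finite $b$ it follows that
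\[
0\le E_0\big[h'Hh\,\mathbf 1\{|\beta^p|\le b\}\big]\le-E_0\big[h'\psi\,\mathbf 1\{|\beta^p|\le b\}\big]=0 .
\]
Since $H$ is almost surely positive definite, $h=0$ almost surely when $\Gamma_0=0$. All distributions in the model have the same null sets, so this is a contradiction.

\emph{Case 2.} Use the subscript $\tau$ for the training sample. Choose $\Gamma_1$ with $\Gamma_1'Z_\tau'Z_\tau\Gamma_1=I_k$. Take $\Gamma_0=\lambda\Gamma_1$, $\beta_0=\beta^p+e_1$ and $\Sigma=I$, and let $\lambda\to\infty$. The event $\|A-\Pi\|>\sqrt\lambda$ has exponentially small probability. So (\ref{err}), (\ref{mom}) and H\"older's inequality give
\[
\lambda^2\MSE(\biv)=\lambda^2E[H^{-1}]\longrightarrow(\Gamma_1'Z'Z\Gamma_1)^{-1}.
\]
The diagonal entries of this limit are less than one, because the test block has full rank. Our supposition also implies $\tilde\beta-\beta_0=O_p(1/\lambda)$. In particular $\hat\alpha<\infty$ with probability tending to one.

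The training sample 2SLS estimator satisfies $\lambda(\hat\beta_\tau-\beta_0)\Rightarrow N(0,I_k)$, and $H_\tau=\lambda^2I_k+O_p(\lambda)$. The first order condition $H_\tau(\hat\beta_\tau-\tilde\beta)=\hat\alpha(\tilde\beta-\beta^p)$ becomes
\[
\lambda^2(\hat\beta_\tau-\tilde\beta)+O_p(1)=\hat\alpha\big(e_1+O_p(1/\lambda)\big).
\]
The first coordinate gives $\hat\alpha=O_p(\lambda)$. The second then gives $(\hat\beta_\tau-\tilde\beta)_2=O_p(\lambda^{-2})$, so $\lambda(\tilde\beta-\beta_0)_2\Rightarrow N(0,1)$. Fatou's lemma yields $\liminf\lambda^2\MSE(\tilde\beta)_{22}\ge1$, a contradiction. \qed

\section{Proof of Theorem 2}

Assume $k\ge2$ until Step 6. The letters $a$ and $C$, with or without subscripts, denote positive constants that depend only on $k$ and $m$. They do not depend on $n$ or $\delta_0$, and those without subscripts may change from line to line. Put $N=m+k+3$, so that $\theta=1/(2(N+k))$. For $m\times k$ matrices write $\langle\Xi,V\rangle=\tr(\Xi'V)$ and $\vol(\Xi)=\det(\Xi'\Xi)^{1/2}$.

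\subsection*{Step 1. Properties of $K$}

\begin{lemma}
Let $\Xi$ have columns $\xi_1,\dots,\xi_k$, and put $b=\sum_{j\ge2}|\xi_j|$.
\begin{enumerate}
\item $K(O_mVS)=SK(V)O_m'$ for every orthogonal $m\times m$ matrix $O_m$ and every diagonal sign matrix $S$.
\item $\big\|\int K(V)e^{\langle\Xi,V\rangle}dV\big\|\le C\vol(\Xi)\,e^{|\xi_1|+b}$.
\item For all $c\in\mathbb R^k$ and $y\in\mathbb R^m$,
\[
\int(c'K(V)y)(c'V^+y)\,e^{\langle\Xi,V\rangle}dV\ \ge\ |c|^2|y|^2e^{|\xi_1|}\Big[a_0(1+|\xi_1|)^{-N}-Cbe^{b}\Big].
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We use exterior products, with the inner product
\[
\langle x_1\wedge\dots\wedge x_r,\ y_1\wedge\dots\wedge y_r\rangle=\det(x_i'y_j).
\]
Let $\bv=v_1\wedge\dots\wedge v_k$. Its coordinates are the minors $\det V_I$, and $|\bv|^2=\det V'V$. Let $\nabla_j=\sum_le_l\partial_{lj}$ be the gradient in $v_j$. For smooth $\varphi$, integration by parts in (\ref{K}) gives
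\begin{equation}\label{weak}
\int K_{jl}\,\varphi\,dV=\int G\,\big\langle\partial_{lj}\bv,\ \nabla_1\wedge\dots\wedge\nabla_k\varphi\big\rangle\,dV .
\end{equation}
Part 1 follows from (\ref{weak}) by a change of variables, since $G(O_mVS)=G(V)$. Part 2 follows by taking $\varphi=e^{\langle\Xi,V\rangle}$. For this function $\nabla_1\wedge\dots\wedge\nabla_k\varphi=\varphi\,\xi_1\wedge\dots\wedge\xi_k$, and $|v_j|\le1$ on the support of $G$.

Identity (\ref{weak}) remains valid when $\varphi$ is a smooth function times an entry of $V^+$. Indeed, a derivative of order $r$ of such a $\varphi$ is a smooth function divided by $\det(V'V)^{r+1}$. A derivative of order $r'$ of $G\,\partial_{lj}\det V_I$ keeps the factor $\det(V'V)^{k+1-r'}$. So the products with $r+r'=k-1$ extend to compactly supported $C^1$ functions, and those with $r+r'=k$ are bounded. In particular $\|K(V)\|\,\|V^+\|$ is bounded.

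Consequently, replacing $\xi_2,\dots,\xi_k$ by zero changes the integral in part 3 by at most $C|c|^2|y|^2e^{|\xi_1|}be^b$. It remains to prove that, for $q\in\mathbb R^m$,
\begin{equation}\label{goal}
F:=\int(c'Ky)(c'V^+y)\,e^{q'v_1}dV\ \ge\ a_0|c|^2|y|^2(1+|q|)^{-N}e^{|q|}.
\end{equation}

\emph{Reduction by symmetry.} Let $K_j$ and $v^j$ be the $j$th rows of $K$ and $V^+$, written as column vectors. Thus $v_i'v^j=\mathbf 1\{i=j\}$. Define the $m\times m$ matrices
\[
M_{ji}(v_1)=\int K_j\,(v^i)'\,dv_2\cdots dv_k .
\]
If $i\ne j$, one of the two indices is at least 2. Reversing the sign of that column shows that $M_{ji}=0$.

Next, $M_{jj}(v_1)v_1=\mathbf 1\{j=1\}\int K_1\,dv_2\cdots dv_k=0$, because every term of $K$ is a derivative in $v_2$ of a compactly supported function. By part 1, $M_{jj}(O_mx)=O_mM_{jj}(x)O_m'$. These two facts force
\[
M_{jj}(x)=\chi_j(|x|)\,(I_m-xx'/|x|^2)
\]
for a scalar function $\chi_j$. With $dw$ the uniform probability on the unit sphere of $\mathbb R^m$, put
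\[
f(x)=\int\big(|y|^2-(w'y)^2\big)\cosh(|x|\,w'q)\,dw .
\]
This function is smooth, radial and nonnegative, and $\nabla f(x)=\lambda(x)x$ with $\lambda\ge0$. Averaging over the direction of $v_1$ and using $\tr M_{jj}=(m-1)\chi_j$ gives
\begin{equation}\label{trace}
F=\sum_jc_j^2\int\chi_j(|x|)f(x)\,dx=\frac1{m-1}\sum_jc_j^2\sum_l\int K_{jl}\,(V^+)_{jl}\,f(v_1)\,dV .
\end{equation}

\emph{A Cayley-type identity.} Let $\ell=\log|\bv|$, so that $\nabla_j\ell=v^j$. Put
\[
\zeta=v^2\wedge\dots\wedge v^k,\qquad \bz=v^1\wedge\zeta=\bv/|\bv|^2 .
\]
We need
\begin{equation}\label{cayley}
\nabla_2\wedge\dots\wedge\nabla_k\ell=(k-2)!\,\zeta,\qquad \nabla_1\wedge\dots\wedge\nabla_k\ell=(k-1)!\,\bz .
\end{equation}
Identities of this kind are classical; see Caracciolo, Sokal and Sportiello (2013). For a direct proof, differentiate $V(V'V)^{-1}$ to obtain
\[
\partial_{lj}v^i=\big((V'V)^{-1}\big)_{ji}\,(I_m-VV^+)e_l-(e_l'v^i)\,v^j .
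\]
Let $v^J$ be the ordered wedge product of the $v^i$ with $i\in J$, and let $j\notin J$. In $\nabla_j\wedge v^J=\sum_le_l\wedge\partial_{lj}v^J$, the first term of the last display contributes zero because $I_m-VV^+$ is symmetric. The second contributes $v^j\wedge v^J$ for each $i\in J$. Hence $\nabla_j\wedge v^J=|J|\,v^j\wedge v^J$, and (\ref{cayley}) follows by induction.

\emph{Positivity.} Since $(V^+)_{jl}=\partial_{lj}\ell$, (\ref{cayley}) gives
\[
\nabla_1\wedge\dots\wedge\nabla_k\big[f(v_1)(V^+)_{jl}\big]=(k-1)!\,f\,\partial_{lj}\bz+(k-2)!\,\lambda\,v_1\wedge\partial_{lj}\zeta .
\]
For $(k-1)$-vectors $\mathbf x$ and $\mathbf y$ we have $\sum_l\langle e_l\wedge\mathbf x,e_l\wedge\mathbf y\rangle=(m-k+1)\langle\mathbf x,\mathbf y\rangle$. The wedge product of the columns other than $v_j$ has squared norm $|\bv|^2|v^j|^2$. Therefore
\begin{equation}\label{S1}
\sum_l\langle\partial_{lj}\bv,\partial_{lj}\bz\rangle=\sum_l\frac{|\partial_{lj}\bv|^2}{|\bv|^2}-2\sum_l(\partial_{lj}\ell)^2=(m-k-1)|v^j|^2 .
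\end{equation}
Differentiating $v_1\wedge\zeta=|v_1|^2\bz$ gives
\[
v_1\wedge\partial_{lj}\zeta=|v_1|^2\partial_{lj}\bz+\mathbf 1\{j=1\}\,(2V_{l1}\bz-e_l\wedge\zeta).
\]
Also $\sum_lV_{l1}\partial_{l1}\bv=\bv$, $\langle\bv,\bz\rangle=1$ and $\langle v_2\wedge\dots\wedge v_k,\zeta\rangle=1$. Hence
\begin{equation}\label{S2}
\sum_l\langle\partial_{lj}\bv,\ v_1\wedge\partial_{lj}\zeta\rangle=(m-k-1)\big(|v_1|^2|v^j|^2-\mathbf 1\{j=1\}\big)\ge0,
\end{equation}
where the inequality uses $v_1'v^1=1$. On the support of $G$ we have $|v^j|\ge1/|v_j|\ge1$. Combining (\ref{weak}), (\ref{trace}), (\ref{S1}) and (\ref{S2}) gives
\[
F\ \ge\ \frac{(k-1)!\,(m-k-1)}{m-1}\,|c|^2\int G(V)f(v_1)\,dV .
\]

\emph{The lower bound.} Write $q=|q|w_0$ with $|w_0|=1$, and put $d=1/(2+|q|)$. The integral of $I_m-ww'$ over the cap $|w-w_0|\le d$ has one eigenvalue of order $d^{m+1}$, with eigenvector $w_0$. Its other eigenvalues are of order $d^{m-1}$. On this cap, $|x|\,w'q\ge|q|-2$ whenever $|x|\ge1-d$. For such $x$ it follows that $f(x)\ge a\,d^{m+1}|y|^2e^{|q|}$.

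The integral of $G$ over $v_2,\dots,v_k$ is a positive constant times $|v_1|^{2k+2}(1-|v_1|^2)_+^{k+1}$. So the integral of $G$ over $\{|v_1|\ge1-d\}$ is at least $a\,d^{k+2}$. Since $N=(m+1)+(k+2)$, this proves (\ref{goal}).
\end{proof}

\subsection*{Step 2. The ridge representation}

For $\delta\le\delta_0$ we have
\begin{equation}\label{t}
\delta\le\tfrac14\le t\le\tfrac12,\qquad t+k\delta\le\tfrac12-\delta^\theta .
\end{equation}
If $K(UB^{-1})\ne0$, then $U=VB$ with all $|v_j|\le1$, so $\|U\|\le t+k\delta\le1/2$. On the set $\|U\|\le1/2$,
\[
p(U)\ge\big(1-1/(4n)\big)^{kn/2}\ge(3/4)^{k/2}.
\]
Also $\|\delta B^{-1}\|\le1$, so $\|\bar K\|\le C\delta_0$. We take $\delta_0$ small enough that $\|\Phi\|<1$.

Part 1 of Lemma 2 and the invariance of $dO$ give $\bar K(O_mUO_k)=O_k'\bar K(U)O_m'$ for all orthogonal $O_m$ and $O_k$. Apply this to the sign changes that fix a singular value decomposition $U=\sum_i\sigma_if_ig_i'$. It shows that $\bar K(U)$ is a linear combination of the matrices $g_if_i'$. Hence $\bar KUU^+=\bar K$, and $\Phi=\sum_i\phi_ig_ig_i'$ with $|\phi_i|<1$.

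Put $\alpha_i=\sigma_i^2\phi_i/(1-\phi_i)$. Then $\sigma_i^2+\alpha_i>0$ and $\alpha_i/(\sigma_i^2+\alpha_i)=\phi_i$. Since $H=RU'UR$, the objective (\ref{obj}) is strictly convex and separates in the coordinates $g_i'R\beta$. Its minimizer is (\ref{SR}). This proves part 2 of the theorem.

\subsection*{Step 3. Reduction to the first stage}

Let $S=X'(I_n-P_Z)X=R(nI_k-U'U)R$ and $\hat b=S^{-1}X'(I_n-P_Z)Y$. From $X'X\bols=H\biv+S\hat b$ we get
\[
\biv-\bols=R^{-1}(I_k-U'U/n)R\,(\biv-\hat b).
\]
Together with $\bar KUU^+=\bar K$, this gives
\[
\bsr=\biv-L\,Q'(Y-X\hat b),\qquad L=R^{-1}\bar K(U)/p(U).
\]
Put $\nu_1=Q'\nu$ and $\nu_2=AS^{-1}X'(I_n-P_Z)\nu$. Then $Q'(Y-X\hat b)=-\eta+\nu_1-\nu_2$, so
\begin{equation}\label{err2}
\bsr-\beta_0=\rho-(A^+-L)\eta+(A^+-L)\nu_1+L\nu_2 .
\end{equation}
Given $X$, the vectors $\nu_1$ and $\nu_2$ are centered and uncorrelated, with covariances $\omega^2I_m$ and $\omega^2AS^{-1}A'$. Wherever $L\ne0$, the matrix $AS^{-1}A'=U(nI_k-U'U)^{-1}U'$ has norm at most one. All second moments are finite, by (\ref{mom}) and $\|R^{-1}\|\le\sqrt n\,\|A^+\|$.

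Fix $c\ne0$ and define
\[
\mathcal G(y)=2E\big[(c'Ly)(c'A^+y)-(c'Ly)^2\big].
\]
Expanding the squares in (\ref{err}) and (\ref{err2}) gives
\begin{equation}\label{Delta}
\Delta:=c'\big[\MSE(\biv)-\MSE(\bsr)\big]c\ \ge\ \mathcal G(\eta)-2(c'\rho)E[c'L\eta]+\omega^2\sum_{l=1}^m\mathcal G(e_l).
\end{equation}
We must show that $\Delta>0$.

Let $T=R^2=X'X/n$. The matrix $A$ is normal, and $S$ is an independent Wishart matrix with $n-m\ge k$ degrees of freedom. Substituting $A=UR$ and $S=nT-A'A$ shows that the joint density of $(U,T)$ is proportional to
\[
p(U)\,e^{\langle\Xi,U\rangle}\cdot\det(T)^{(n-k-1)/2}e^{-\frac n2\tr(\Lambda T)},\qquad\Xi=\Pi\Lambda R,
\]
on $\|U\|<\sqrt n$. Let $E_T$ denote expectation over $T$ when $\Gamma_0=0$. There is then a number $\kappa>0$, depending on $n$ and the parameters, such that
\begin{equation}\label{tilt}
E[\varphi(U,T)]=\kappa\,E_T\int\varphi(U,T)\,p(U)\,e^{\langle\Xi,U\rangle}dU .
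\end{equation}
Put $r^2=\tr(\Lambda T)$. Under $E_T$, the variable $r$ is independent of $T/r^2$ and has density proportional to $r^{nk-1}e^{-nr^2/2}$.

\subsection*{Step 4. Bounds at each scale}

Put $\tilde c=R^{-1}c$, $c_B=(B')^{-1}\tilde c$ and $s=\|\Xi\|$. Let $o_1'$ be the first row of $O$. By (\ref{t}),
\[
|\tilde c|\le|c_B|\le|\tilde c|/\delta,\qquad |\det B|=t\delta^{k-1}\le\delta .
\]
Given $T$, define a measure on the pairs $(\delta,O)$ with $0<\delta\le\delta_0$ by
\[
dW=\delta\,|\det B|^m\,|c_B|^2\,e^{t|\Xi o_1|}\,dO\,d\delta .
\]
We substitute $U=VB$ in each integral. Then
\[
dU=|\det B|^mdV,\qquad U^+=B^{-1}V^+,\qquad \langle\Xi,U\rangle=\langle\Xi B',V\rangle .
\]
The first column of $\Xi B'$ is $t\,\Xi o_1$. The norms of its other columns sum to at most $k\delta s$.

Part 3 of Lemma 2 now gives
\begin{equation}\label{b1}
\int(\tilde c'\bar Ky)(\tilde c'U^+y)\,e^{\langle\Xi,U\rangle}dU\ \ge\ |y|^2\int\Big[a_0(1+s)^{-N}-C\delta s\,e^{k\delta s}\Big]dW .
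\end{equation}
The Cauchy--Schwarz inequality applied to (\ref{Kbar}), with $\delta_0\le1$ and the lower bound on $p$, gives
\begin{equation}\label{b2}
\int\frac{(\tilde c'\bar Ky)^2}{p(U)}\,e^{\langle\Xi,U\rangle}dU\ \le\ C|y|^2\int\delta\,e^{k\delta s}\,dW .
\end{equation}

The middle term of (\ref{Delta}) contains $\rho$, which can be arbitrarily large relative to $\eta$. This is where the factor $\vol(\Xi)$ in Lemma 2 is needed. Put $\gamma=R^{-1}\Sigma_u\rho$. Then $\eta=\Xi\gamma$ and $c'\rho=\tilde c'R\Lambda R\gamma$, so $|c'\rho|\le r^2|\tilde c|\,|\gamma|$. Since $\vol(\Xi)$ is the product of the singular values of $\Xi$,
\[
\vol(\Xi B')\,|\gamma|=|\det B|\vol(\Xi)\,|\gamma|\le\delta\,s^{k-1}|\eta| .
\]
Part 2 of Lemma 2 therefore gives
\begin{equation}\label{b3}
\Big|(c'\rho)\int\tilde c'\bar K\eta\;e^{\langle\Xi,U\rangle}dU\Big|\ \le\ C|\eta|^2\,r^2\int\delta(1+s)^{k-1}e^{k\delta s}\,dW .
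\end{equation}

The factor $r^2$ arises because the covariance is estimated. It can be removed in expectation. Fix $T/r^2$, $\delta$ and $O$. Then $|c_B|^2$ is proportional to $r^{-2}$, and $\Xi$ is proportional to $r$. By (\ref{t}), the function
\[
\varphi(r)=(1+s)^{k-1}e^{t|\Xi o_1|+k\delta s}
\]
satisfies $r\varphi'(r)\le(k-1+s)\varphi(r)$. Integration by parts against $r^{nk-1}e^{-nr^2/2}$ gives
\[
E_r[\varphi]=\frac1nE_r\big[r^{-2}\big((nk-2)\varphi+r\varphi'\big)\big]\le2k\,E_r\big[r^{-2}(1+s)\varphi\big].
\]
So under $E_T$ the factor $r^2$ in (\ref{b3}) may be replaced by $2k(1+s)$.

All these expectations are finite, because $E_T\tr(r^2T^{-1})<\infty$, $s$ is at most a constant multiple of $r$, and $r$ has Gaussian tails. Combining (\ref{Delta})--(\ref{b3}), we obtain a constant $C_1$ such that
\begin{equation}\label{final}
\Delta\ \ge\ 2\kappa\,(|\eta|^2+m\omega^2)\,E_T[J],\qquad
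J=\int\Big[a_0(1+s)^{-N}-C_1\delta(1+s)^ke^{k\delta s}\Big]dW .
\end{equation}

\subsection*{Step 5. Summing over scales}

We show that $\delta_0$ can be chosen so that $J>0$ for every $\Xi$ and every $\tilde c\ne0$. Put
\[
a_1=\min\Big\{\frac1k,\ \frac{a_0}{2eC_1}\Big\},\qquad\delta_*(s)=a_1(1+s)^{-(N+k)} .
\]
For $\delta\le\delta_*(s)$ we have $k\delta s\le1$, so the bracket in (\ref{final}) is at least $\frac12a_0(1+s)^{-N}$. Thus $J>0$ if $\delta_*(s)\ge\delta_0$. Suppose from now on that $\delta_*(s)<\delta_0$.

Consider first the range $\delta>\delta_*(s)$. There (\ref{t}) gives
\[
t|\Xi o_1|+k\delta s\le\frac s2-\delta^\theta s\le\frac s2-\frac{a_1^\theta\,s}{\sqrt{1+s}} .
\]
Also $\delta|\det B|^m|c_B|^2\le|\tilde c|^2$. This range therefore contributes to $J$ at least
\begin{equation}\label{bad}
-C_1|\tilde c|^2(1+s)^k\exp\Big(\frac s2-\frac{a_1^\theta\,s}{\sqrt{1+s}}\Big).
\end{equation}

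In the range $\delta\le\delta_*(s)$ the integrand is positive. Keep only the pairs for which $\delta\le a_1(1+s)^{-1/\theta}$ and $o_1$ lies within $1/(1+s)$ of a fixed top right singular vector of $\Xi$. For these pairs $t\ge\frac12-\frac2{1+s}$ and $|\Xi o_1|\ge s-1$, so $t|\Xi o_1|\ge s/2-3$.

The retained matrices $O$ have Haar measure at least $a(1+s)^{-(k-1)}$. Moreover
\[
\delta|\det B|^m|c_B|^2\ge4^{-m}\delta^{m(k-1)+1}|\tilde c|^2 .
\]
Integrating over $\delta$, this range contributes at least
\begin{equation}\label{good}
a_2|\tilde c|^2(1+s)^{-C_2}e^{s/2}.
\end{equation}

The constants in (\ref{bad}) and (\ref{good}) do not depend on $\delta_0$. Hence there is $s_0=s_0(k,m)$ such that the sum of (\ref{bad}) and (\ref{good}) is positive for all $s>s_0$. Choose $\delta_0\le\delta_*(s_0)$. Then $\delta_*(s)<\delta_0$ implies $s>s_0$, and so $J>0$ in all cases.

Since $\omega^2>0$, (\ref{final}) gives $\Delta>0$ for every $c\ne0$. This proves the theorem for $k\ge2$.

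\subsection*{Step 6. One endogenous regressor}

Let $k=1$ and $\iota=\mathbf 1\{|U|\le1/2\}$. Then $0\le\Phi<1$, so the representation in Step 2 holds with $\alpha_1\ge0$. Step 3 applies with $L=\frac12\iota A^+$ and $c=1$. It gives $\mathcal G(y)=\frac12E[\iota(A^+y)^2]$, so the last term of (\ref{Delta}) is strictly positive.

With $z=\Pi'A$, the first two terms of (\ref{Delta}) sum to
\[
\rho^2E\Big[\iota\Big(\frac{z^2}{2|A|^4}-\frac z{|A|^2}\Big)\Big].
\]
This expectation does not change when $X$ is rescaled, so take $\Sigma_u=1$. The likelihood ratio of $X$ with respect to $\Gamma_0=0$ is then proportional to $e^z$. Expand it and use the symmetry $A\mapsto-A$. The expectation becomes a positive multiple of
\[
\sum_{j\ge1}\frac1{(2j-2)!}\,E_0\Big[\iota\,\frac{z^{2j}}{|A|^4}\Big(\frac12-\frac{|A|^2}{2j-1}\Big)\Big],
\]
where Tonelli's theorem is applied to the two terms separately.

When $\Gamma_0=0$, we have $A=rU$ with $nr^2\sim\chi^2_n$ independent of $U$. So $z^{2j}/|A|^4$ is $r^{2j-4}$ times a nonnegative function of $U$, and $|A|^2\le r^2/4$ when $\iota=1$. Finally,
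\[
E_0[r^{2j-2}]=\frac{n+2j-4}{n}\,E_0[r^{2j-4}]\le(2j-1)\,E_0[r^{2j-4}] .
\]
Every term of the series is therefore nonnegative, and $\Delta>0$. \qed

\end{document}
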